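# Obvious and Non-Obvious Implementation in the Serially Unoverwhelmed Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which social choice rules can be implemented when agents learn asynchronously by trial and error, so that play is confined only to the serially unoverwhelmed set of Friedman and Shenker. We call these rules *learnable*, allowing an arbitrarily small cost of lying to break ties. Overwhelming, like obvious dominance, compares the worst payoff of one strategy with the best payoff of another, and we ask whether the learnable rules are simply the obviously strategyproof ones. We show that they lie strictly between the obviously strategyproof and the group strategyproof rules, and we determine them in two standard settings:

i) When agents compete for admission to a service, a nonbossy rule is learnable if and only if it is group strategyproof. In particular, every monotone auction of a single object is learnable. The direct mechanism, however, works only for the obviously strategyproof rules.

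ii) When agents with known stakes vote on a public project, the learnable rules are exactly the obviously strategyproof ones if fines are capped below half of the stake. If fines may exceed half of the stake, every strategyproof rule is learnable, including majority rule. The fines paid in the long run are negligible.

In both settings a learnable rule can outperform every obviously strategyproof rule by an unbounded factor.

## 1 Introduction

We consider a designer who must choose an outcome for agents whose preferences she does not know. She can set up a game, but the agents will not analyze it. They play it repeatedly, each on her own schedule, and keep doing what has paid well. Friedman and Shenker (1996) argued that such agents cannot be relied on to abandon dominated strategies, because a slow player's experiments provoke reactions from faster players. They can be relied on only to abandon *overwhelmed* strategies, whose best payoff is below the worst payoff of some alternative. Friedman and Shenker therefore proposed the serially unoverwhelmed set as the solution concept for mechanism design in decentralized systems such as computer networks.

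Little is known about what this concept lets a designer do. Serial cost sharing is solvable in unoverwhelmed strategies (Moulin and Shenker (1992), Friedman (2002)). In the other direction, Friedman and Shenker (1998) found that implementable rules must be coalitionally strategyproof. We know of no converse to their result.

Two decades later, Li (2017) introduced *obviously strategyproof* mechanisms for agents who know the rules but cannot reason about contingencies. Such a mechanism questions the agents in turn, and the worst consequence of a true answer must be at least as good as the best consequence of a false one. The two theories thus rest on the same comparison. This raises two questions: (1) are the rules that can be learned the same as the rules that are obvious, and (2) if not, how much more can be learned?

Every obviously strategyproof rule is learnable, and in both of our settings the converse holds if agents simply report their types. With a richer strategy space the converse fails. An obvious mechanism has to *find* the outcome through a sequence of questions, each of which is safe to answer when it is asked. Learners need only *refute* the wrong outcomes, which they do by ceasing to play the strategies that those outcomes depend on. These refutations can proceed in parallel, so no agent has to go first.

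In our two settings this is enough to reach the group strategyproof rules, which gives a converse to the necessary condition of Friedman and Shenker. It is not enough in general. We give a stronger necessary condition, and it excludes top trading cycles with three traders.

Section 2 defines learnable rules and proves the general bounds. Section 3 treats admission problems and Section 4 treats public projects. Section 5 relates the results to earlier work and describes their limits.

## 2 Learnable Rules

### 2.1 General Model

There are $n$ agents and a finite set $X$ of outcomes. Agent $a$ has a type $\theta_a$ in a finite set $\Theta_a$ and a utility $u_a(x,\theta_a)$, extended to lotteries by expectation. A *rule* is a map $f:\Theta\to X$, where $\Theta=\prod_a\Theta_a$.

A *mechanism* gives each agent a finite strategy set $\Sigma_a$. Each strategy $s_a$ includes a report $\rho(s_a)\in\Theta_a$. A strategy profile $s$ determines a lottery $g(s)$ over $X$ and fines $t_a(s)\ge0$. With a lying cost $\epsilon>0$, the payoffs are

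$$\Gamma_a(s;\theta_a)=u_a(g(s),\theta_a)-t_a(s)-\epsilon\,\mathbf 1[\rho(s_a)\ne\theta_a].$$

The *direct* mechanism has $\Sigma_a=\Theta_a$, $g=f$, and no fines.

Given a nonempty set $S_{-a}$ of the others' strategy profiles, the *guarantee* of type $\theta_a$ is

$$\max_{s_a\in\Sigma_a}\ \min_{s_{-a}\in S_{-a}}\Gamma_a(s_a,s_{-a};\theta_a).$$

A strategy is *overwhelmed* if its best payoff against $S_{-a}$ is below the guarantee. Let $O_a(S_{-a})$ be the set of unoverwhelmed strategies, and let $O(S)=\prod_aO_a(S_{-a})$.

Enlarging $S_{-a}$ raises best payoffs and lowers the guarantee, so $O$ is monotone. A strategy attaining the guarantee is never overwhelmed. Hence the iterates $O^k(\Sigma)$ decrease to a nonempty product set. This is the serially unoverwhelmed set at $\theta$, which we denote by $S(\theta)$. We use two of its properties:

**(O1)** No strategy in $S_a(\theta)$ is overwhelmed against $S_{-a}(\theta)$.

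**(O2)** If $S$ is a nonempty product set and, at $\theta$, no strategy in any $S_a$ is overwhelmed against $S_{-a}$, then $S\subseteq S(\theta)$.

The first holds because $S(\theta)$ is a fixed point of $O$. The second holds because $S\subseteq O(S)$ implies $S\subseteq O^k(\Sigma)$ for all $k$. Our results concern this set, and do not depend on any particular learning algorithm.

**Definition 1** *A mechanism $\epsilon$-implements $f$ if, with lying cost $\epsilon$, for every $\theta$ and every $s\in S(\theta)$ the lottery $g(s)$ selects $f(\theta)$ with probability at least $1-\epsilon$ and no fine exceeds $\epsilon$. The rule $f$ is*

- *learnable if for every small $\epsilon>0$ some mechanism $\epsilon$-implements it;*
- *learnable with fines of size $F$ if these mechanisms can be chosen with $t_a(s)\le F+\epsilon$ at all profiles $s$;*
- *directly learnable if the direct mechanism can be used.*

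In all of our constructions $S(\theta)$ is a single profile, with true reports and outcome exactly $f(\theta)$. The slack in the definition strengthens the negative results.

### 2.2 Obvious Rules

We state Li's definition in its standard reduced form (see Mackenzie (2020) and Golowich and Li (2021)).

**Definition 2** *A rule $f$ is obviously strategyproof (OSP) if there is a finite tree of product subsets of $\Theta$, with root $\Theta$, such that $f$ is constant on each leaf and the following holds. The children of a node $T$ are obtained by partitioning one factor $T_a$, and*

$$u_a(f(\theta),\theta_a)\ge u_a(f(\varphi),\theta_a)$$

*whenever $\theta,\varphi\in T$ and $\theta_a,\varphi_a$ lie in different cells.*

**Theorem 1** *Every OSP rule is directly learnable.*

Proof: Follow the path of nodes containing $\theta$. Suppose that $S(\theta)\subseteq T$, as is true at the root, and that $T_a$ is the factor being partitioned. Against $S_{-a}(\theta)$, the worst payoff of the true report exceeds by at least $\epsilon$ the best payoff of any report in another cell. By (O1), $S(\theta)$ lies in the next node. At the leaf $f$ is constant, so the truth overwhelms every remaining lie. Thus $S(\theta)=\{\theta\}$. □

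### 2.3 Deadlocks

Our negative results come from pooling the strategies that survive at different type profiles. For $P\subseteq\Theta$, let $S_a(P)=\bigcup_{\varphi\in P}S_a(\varphi)$ and $S(P)=\prod_aS_a(P)$. Let $C$ bound the difference between any two utilities of a type.

**Claim 1** *Suppose that a mechanism $\epsilon$-implements $f$, with $\epsilon<1/2$.*

*(a) If $\varphi\in P$, then against $S_{-a}(P)$ type $\varphi_a$ has no overwhelmed strategy in $S_a(\varphi)$, and her guarantee is at most $u_a(f(\varphi),\varphi_a)+C\epsilon$.*

*(b) If at some $\theta$ no strategy in any $S_a(P)$ is overwhelmed against $S_{-a}(P)$, then $f$ is constant on $P$.*

Proof: Against $S_{-a}(\varphi)$, both statements in (a) follow from (O1) and Definition 1. They persist against the larger set $S_{-a}(P)$. In (b), property (O2) gives $S(\varphi)\subseteq S(\theta)$ for each $\varphi\in P$. A lottery cannot give two outcomes probability above $1/2$, so $f(\varphi)=f(\theta)$. ◇

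**Definition 3** *A set $P$ of at least two type profiles is a deadlock for $f$ if for each agent $a$ there is a profile $\theta^a\in P$ such that*

$$u_a(f(\varphi),\theta^a_a)>u_a(f(\theta^a),\theta^a_a)\qquad\text{for all }\varphi\in P\text{ with }\varphi_a\ne\theta^a_a .$$

In a deadlock each agent has a profile that she fears. It describes her correctly, and it treats her worse than every profile in $P$ that does not. Different agents may fear different profiles.

**Theorem 2** *A learnable rule has no deadlock.*

Proof: Let $P$ be a deadlock and put $\theta_a=\theta_a^a$. Consider type $\theta_a$ and a strategy in $S_a(\varphi)$, where $\varphi\in P$.

If $\varphi_a=\theta_a$, the strategy is unoverwhelmed against $S_{-a}(P)$ by Claim 1(a). Otherwise it earns at least $u_a(f(\varphi),\theta_a)-(C+2)\epsilon$ against $S_{-a}(\varphi)$, while the guarantee is at most $u_a(f(\theta^a),\theta_a)+C\epsilon$. For small $\epsilon$ it is again unoverwhelmed.

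By Claim 1(b), $f$ is constant on $P$. But some $\varphi\in P$ differs from $\theta$, so at least one strict inequality in Definition 3 applies. This is a contradiction. □

The proof allows fines of any size, and it remains valid with no lying cost.

Call $f$ *group strategyproof* if there are no profiles $\theta\ne\varphi$ such that every agent with $\varphi_a\ne\theta_a$ strictly prefers $f(\varphi)$ to $f(\theta)$ when her type is $\theta_a$. (This is the weak form of the notion.) Such a pair would be a deadlock with $\theta^a=\theta$ for all $a$. Hence

$$\text{OSP}\ \Longrightarrow\ \text{learnable}\ \Longrightarrow\ \text{group strategyproof}.$$

The second implication is strict. Top trading cycles, with three agents who each own a house and have strict preferences, is group strategyproof (Bird (1984)). Let $\theta^a$ be a profile at which $a$ ranks her own house last and the other two rank each other's houses first. Agent $a$ keeps her house at $\theta^a$ and obtains another at $\theta^b$ for $b\ne a$. So $\{\theta^1,\theta^2,\theta^3\}$ is a deadlock.

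## 3 Admission Problems

We now consider agents who compete for a service, such as a connection through a switch. A type is a positive value for the service. An outcome specifies a feasible set of winners and their prices, and subsets of feasible sets are feasible. A winner's utility is her value less her price, and a loser's utility is zero.

An *admission rule* is monotone: a winner who raises her value still wins. Her *threshold* $\tau$ is the lowest value with which she would win, given the values of the others. She pays $\pi_a(\tau)$, a fixed price in $[0,\tau)$ that exceeds every smaller element of $\Theta_a$. This is the usual threshold price, rounded down so that no agent is indifferent about winning. Every admission rule is strategyproof.

### 3.1 Direct Mechanisms

**Theorem 3** *An admission rule is directly learnable if and only if it is OSP.*

Proof: One direction is Theorem 1. For the other, we show that an obvious question is always available.

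**Claim 2** *Suppose that an admission rule $f$ is directly learnable and is not constant on a product set $T$. Then some agent $a$ with $|T_a|\ge2$ satisfies one of the following on $T$:*

*(L) her lowest value never wins;*

*(H) her highest value always wins, and always at the same price.*

Proof: Suppose not, and let $\theta_a=\max T_a$ for every $a$. By strategyproofness, the true report attains the guarantee against $T_{-a}$, so it is unoverwhelmed.

If $|T_a|\ge2$, let $p$ be the lowest price that $a$ pays on $T$. Since (L) fails, her least threshold against $T_{-a}$ is at most $\min T_a$. Every report in $T_a$ therefore sometimes wins at price $p$, and has best payoff at least $\theta_a-p-\epsilon$. Since (H) fails, her guarantee is strictly below $\theta_a-p$.

For small $\epsilon$, then, no report in $T_a$ is overwhelmed. By (O2), $T\subseteq S(\theta)$, so $f$ is constant on $T$. ◇

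In case (L), split off the lowest value. That type gets zero from the truth and at most zero from a lie. The higher types get at least zero from the truth and zero from imitating her. In case (H), split off the highest value. The agent's threshold is constant on $T$, so her outcome depends only on her own report, and strategyproofness gives the inequality in Definition 2. Repeating these splits produces the required tree. □

### 3.2 Indirect Mechanisms

An admission rule is *nonbossy* if a winner who changes her value and still wins does not change the set of winners. Maximizing total value, with a fixed order for breaking ties, is nonbossy. So is every rule for a single object.

**Theorem 4** *For a nonbossy admission rule the following are equivalent:*

*(a) it is learnable;*

*(b) it is group strategyproof;*

*(c) a winner who changes her value and still wins changes no one's price;*

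*(d) it is learnable with fines of size $0$.*

Proof: Clearly (d) implies (a), and (a) implies (b) by Theorem 2.

Suppose that (c) fails. Then there are agents $a,b$, values $v<v'$ for $a$, and a value $w$ for $b$ with the following properties, all other values being held fixed. The winning set $W$ is the same at $(v,w)$ and $(v',w)$, it contains both agents, and $b$'s thresholds $\tau$ against $v$ and $\tau'$ against $v'$ differ.

By nonbossiness the winning set is $W$ at $(v,\tau)$, and hence also at $(v',\tau)$. So $\tau'<\tau$. The winning set is $W$ at $(v',\tau')$ as well. At $(v,\tau')$ agent $b$ loses. Agent $a$ loses there too, since otherwise nonbossiness would again give $W$.

If the true values are $(v,\tau')$ and the two agents report $(v',w)$, then both win, with thresholds at most $v$ and $\tau'$. Both gain strictly, so (b) fails. Thus (b) implies (c).

It remains to show that (c) implies (d). Define the *case* $c(\varphi)$ of a profile $\varphi$ to be the outcome $f(\varphi)$ together with the values of the losers.

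**Claim 3** *Suppose that $\theta_a=\varphi_a$ for every loser at $\varphi$, and that $\theta_a$ exceeds $a$'s price at $\varphi$ for every winner at $\varphi$. Then $c(\theta)=c(\varphi)$.*

Proof: Change the winners' values from $\varphi_a$ to $\theta_a$ one at a time. A value above the price is at least the threshold, so the agent still wins. By nonbossiness and (c), the outcome is unchanged at each step. ◇

The mechanism is as follows. Each agent reports a value, and either *withdraws* or *requests* a case. She may request only a case in which she wins at a price below her report. Let $\hat\theta$ be the profile of reports.

- If every request names $c(\hat\theta)$, the requesters are served at their prices in that case.
- Otherwise no one is served, and each requester is fined $\epsilon$.

The served agents form a subset of the winners at $\hat\theta$, so the outcome is always feasible. Fix the true profile $\theta$ and write $S=S(\theta)$. We apply (O1) three times.

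First, a truthful withdrawal always pays zero. A false withdrawal always pays less than zero, and so does a request at a price above one's value. Thus in $S$ all withdrawals are truthful and all requests are affordable.

Second, consider a request for a case $c$ that b/elongs to $S_a$. It must be granted at some profile in $S$, for otherwise withdrawal overwhelms it. At that profile $c=c(\hat\theta)$ and every request names $c$. The losers in $c$ cannot request it, so they withdraw, and their reports are true. Each winner in $c$ either withdraws with a true report or makes an affordable request. Either way her true value exceeds her price. Claim 3, with $\varphi=\h\theta$, gives $c=c(\theta)$.

Third, it follows that in $S$ the losers at $\theta$ withdraw truthfully, and each winner either withdraws truthfully or requests $c(\theta)$. In particular, all winners report values above their prices. By Claim 3, a winner's truthful request for $c(\theta)$ is granted against every profile in $S_{-a}$. It pays a positive constant, and so overwhelms both withdrawal and the same request with a false report.

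Hence $S$ is a single truthful profile, with outcome $f(\theta)$ and no fines. □

With one object, (c) holds automatically.

**Corollary 1** *Every admission rule for a single object is learnable.*

For example, take three agents with values in $\{1,2\}$. Give the object to $a$ exactly when $(\theta_{a+1},\theta_{a+2})=(2,1)$, with indices modulo 3. At most one agent qualifies, so the rule is learnable. No agent satisfies (L) or (H) on $\Theta$, so it is not OSP.

The mirror image of this rule shows that nonbossiness is needed. Exclude $a$ when $(\theta_{a+1},\theta_{a+2})=(2,1)$, and serve everyone else. Only an excluded agent could gain from a deviation. There is at most one such agent, and she cannot affect her own status, so the rule is group strategyproof. But three profiles, one excluding each agent, form a deadlock.

In admission problems the lying cost need not be assumed, because the designer can create it. Suppose that each agent can be served alone, and let $V$ bound the values. With a small probability $\eta$, the designer sets the mechanism aside, picks an agent uniformly, and draws a price uniformly from $[0,V]$. She serves that agent at that price if the agent's report exceeds it. Reporting $v'$ instead of $v$ then costs $\eta(v-v')^2/(2nV)$ in expectation, whatever the others do.

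The constructions in Theorems 1 and 4 use only that each lie has a positive cost independent of the others' play. So Theorem 4 also holds, as a result on virtual implementation, for agents who do not mind lying.

### 3.3 The Size of the Gap

Define the *surplus* of an outcome as the total utility of the agents, net of prices. This is the relevant measure when agents pay in delay rather than in money.

**Theorem 5** *For every $n\ge3$ there is a single-object problem, with a correlated prior on values, in which some learnable admission rule has expected surplus at least $\frac12\log_2n-1$, while every OSP admission rule has expected surplus at most $8$.*

In the example, the values of any $n-2$ agents identify the right winner, and those of any $n-3$ carry no such code. An obvious mechanism can read the code only by raising prices until most of the surplus is gone. The appendix gives the proof.

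## 4 Public Projects

Now let $X=\{0,1\}$, where $1$ means that a project is built. Each voter is a supporter ($\theta_a=1$) or an opponent ($\theta_a=0$). Her utility is $1$ if the outcome equals her type and $0$ otherwise, so fines are measured in units of her stake.

The strategyproof rules are the nondecreasing ones. The OSP rules are far fewer, and majority rule is not among them (see Bade and Gonczarowski (2016) and Arribillaga, Massó and Neme (2020)). The construction of Section 3 is unavailable here, since a voter cannot withdraw from a public outcome.

**Theorem 6** *(i) If $F<1/2$, a rule is learnable with fines of size $F$ if and only if it is OSP.*

*(ii) If $F\ge1/2$, a rule is learnable with fines of size $F$ if and only if it is nondecreasing.*

Proof of (i): One direction is Theorem 1. For the other, let $f$ be learnable with fines of size $F<1/2$. Let $T$ be a product set on which $f$ is not constant, and call $a$ *free* if $T_a=\{0,1\}$.

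**Claim 4** *There are a free voter $a$ and a type $r$ such that $f(\varphi)=r$ for all $\varphi\in T$ with $\varphi_a=r$.*

Proof: Suppose not, and take a mechanism with $5\epsilon<1-2F$. Each type of each free voter gets utility zero somewhere in $T$. By Claim 1(a), both of her types have guarantee at most $\epsilon$ against $S_{-a}(T)$.

At any strategy profile, the payoffs of her two types sum to

$$1-2t_a-\epsilon\ \ge\ 1-2F-3\epsilon .$$

A strategy overwhelmed for one type pays that type less than $\epsilon$ throughout $S_{-a}(T)$. It would then guarantee the other type more than $1-2F-4\epsilon>\epsilon$, which is impossible.

So free voters have no overwhelmed strategies. By Claim 1(a), the other voters have none in $S_a(T)$. Claim 1(b) now makes $f$ constant on $T$. ◇

Asking this voter for her type satisfies Definition 2. Type $r$ gets utility $1$ from the truth, and the other type gets utility $0$ from lying. Repeating the argument on $\{\varphi\in T:\varphi_a\ne r\}$ shows that $f$ is OSP. □

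Proof of (ii): A learnable rule is strategyproof by Theorem 2, and hence nondecreasing. Conversely, let $f$ be nondecreasing and, to avoid a trivial case, nonconstant. Call a coalition *winning* if the project is built when its members are exactly the supporters.

Choose $\delta<\epsilon/2$ with $1/\delta$ an integer. Put $K=\{0,\delta,\dots,1\}$ and $h=1/2+\delta$. Each voter submits a report $r_a\in\{0,1\}$ and a *proposal* $k_a\in K$. The mechanism has three steps.

1. It finds the largest $y\in K$ such that $\{a:k_a\ge y\}$ is winning. Under majority rule, this is the median proposal.
2. It builds the project with probability $z$, the point of $[\max_ak_a-h,\ \min_ak_a+h]$ nearest to $y$. This interval is nonempty, and $z\in[0,1]$.
3. It fines voter $a$ the amount $|z-x_a|$. Here her *anchor* $x_a$ is $k_a-\delta$ if $r_a=1$, and $k_a+\delta$ if $r_a=0$.

No fine exceeds $h+\delta<1/2+\epsilon$. Before lying costs, a supporter receives $z-|z-x_a|$. This is at most $x_a$, with equality whenever $z\ge x_a$. An opponent receives $1-z-|z-x_a|$. In particular, the strategy $(0,1-\delta)$ has anchor $1$ and always pays an opponent exactly zero.

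Suppose that $f(\theta)=1$, and write $S=S(\theta)$. Let $j$ be the lowest proposal made in $S$ by a supporter, and let $l$ be the lowest made by anyone. The supporters are winning, so $y\ge j$ whenever they all propose at least $j$.

**Claim 5** *$j\le l+h$.*

Proof: Otherwise some opponent has a strategy in $S$ that proposes $l$. Whenever she uses it against $S_{-a}$, we have $y>l+h$, so $z=l+h$. Her anchor is at most $l+\delta$, so her payoff is at most

$$1-(l+h)-(h-\delta)=-l-\delta<0 .$$

The strategy is therefore overwhelmed, contrary to (O1). ◇

**Claim 6** *$j=1$.*

Proof: Suppose that $j<1$, and let $a$ be a supporter who proposes $j$ in $S$. If she plays $(1,j+\delta)$ against any profile in $S_{-a}$, then by Claim 5

$$z\ge\min(y,\,l+h)\ge j .$$

That strategy has anchor $j$, so it guarantees $j$. But $(1,j)$ pays her at most $j-\delta$, and $(0,j)$ pays her at most $j+\delta-\epsilon<j$. Both are overwhelmed, contrary to (O1). ◇

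The two claims give $z=1$ on $S$. The outcome does not depend on the reports, so each supporter plays $(1,1)$ and is fined $\delta$. Each strategy of an opponent in $S$ has a constant payoff against $S_{-a}$, and this must be at least zero. So she plays $(0,1-\delta)$ and is not fined.

If $f(\theta)=0$, then $y$ is at most the highest proposal of an opponent. The same argument applies after exchanging the two types and reflecting $[0,1]$. □

The gap between the two parts is large. Let types be independent and uniform, and consider the expected margin by which satisfied voters outnumber dissatisfied ones. Under majority rule it has order $\sqrt n$. Under an OSP rule, each question supplied by Claim 4 ends the procedure with probability at least $1/2$. Voters who are not asked contribute zero on average, so the expected margin is at most $2$.

## 5 Discussion

Earlier work on the serially unoverwhelmed set gave a necessary condition for implementation (Friedman and Shenker (1998)) and analyzed particular mechanisms (Friedman (2002)). Asynchronous play has also been studied in simulations and experiments (Greenwald, Friedman and Shenker (2001), Friedman et al. (2004)). Theorem 2 extends the coalitional condition, which compares two type profiles, to sets in which each agent fears a different profile. Theorems 4 and 6 are, to our knowledge, the first characterizations of the implementable rules on standard domains.

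Glazer and Rubinstein (1996) showed that an extensive form can serve as a guide to the iterated elimination of dominated strategies. Theorem 1 is an easy analogue for overwhelmed strategies. The two questions in Claim 2 are those of the personal-clock auctions of Li (2017), so Theorem 3 gives those auctions a foundation in learning. Property (c) of Theorem 4 is familiar from the deferred-acceptance auctions of Milgrom and Segal (2020). Our result is that this property suffices even when no clock auction exists.

Several of our devices are borrowed. Strategies that name a state of the world go back to Maskin (1999), and the small lottery that rewards a true report is as in Abreu and Matsushima (1992). Small preferences for honesty were studied by Dutta and Sen (2012) and by Kartik, Tercieux and Holden (2014). In their settings such preferences remove most obstacles to implementation, whereas here deadlocks remain. The cyclic pattern in Section 3.2 appears in Baumeler and Wolf (2016) as a process without causal order. The quantity $y$ in Section 4 is a generalized median in the sense of Moulin (1980).

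We have not characterized learnability on arbitrary domains. In particular, we do not know whether the absence of deadlocks is sufficient when fines are unrestricted. Theorem 6 also depends on known stakes and, unlike Theorem 4, takes the lying cost as an assumption. Voting with private stakes, and the median rule on three or more alternatives, remain open.

## A Proof of Theorem 5

We combine the exponential example of Hartline and Roughgarden (2008) with the secret sharing scheme of Shamir (1979). We first construct the prior and the learnable rule. We then show that every OSP rule is an ascending auction, and bound its surplus.

Let $N=\lfloor\log_2n\rfloor+1$. Draw independent $v_1,\dots,v_n\in\{1,\dots,N\}$ with $\Pr[v_a\ge k]=2^{1-k}$ for $1\le k\le N$. Let $w$ be the least index maximizing $v_a$.

Fix a prime $q>n$. Draw a polynomial $R$ over $\mathbb F_q$ uniformly among those of degree at most $n-3$ with $R(0)=w$. Agent $a$'s *digit* is $d_a=R(a)\in\{0,\dots,q-1\}$, and her value is

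$$\theta_a=v_a+d_a/q .$$

Her type set contains all $Nq$ numbers of this form. By interpolation, any $n-2$ digits determine $R$. Any $n-3$ digits are jointly uniform and independent of $(v_1,\dots,v_n)$.

**Claim 7** *Some learnable admission rule has expected surplus at least $\frac12\log_2n-1$.*

Proof: Give the object to $a$ if the digits of the other agents lie on a polynomial of degree at most $n-3$ whose value at $0$ is $a$. Two agents cannot both qualify, since their polynomials would agree at $n-2$ points. An agent's own value is irrelevant, so the rule is monotone and its prices are below $1$. It is learnable by Corollary 1.

Under the prior, the rule always selects $w$. Since $\Pr[v_a=N]\ge1/n$, we have $v_w=N$ with probability at least $1-1/e>1/2$. The expected surplus is therefore at least $N/2-1$. ◇

Now let $f$ be an OSP admission rule. By Theorem 1, Claim 2 applies to it. An agent who satisfies (H) but not (L) on $T$ always wins at a fixed price, which with one object makes $f$ constant on $T$. So whenever $f$ is not constant on $T$, some agent with $|T_a|\ge2$ satisfies (L).

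We may therefore compute $f$ as follows. Start with $T=\Theta$. While $f$ is not constant on $T$, take the first such agent and ask whether her value is $\min T_a$. If it is, reduce $T_a$ to that value. If not, delete that value.

Let $k_a$ denote the integer part of $\min T_a$. It starts at $1$, rises in steps of one, and never exceeds $v_a$.

**Claim 8** *If $a$ is the eventual winner, then at every stage the surplus is at most $v_a-k_a+2$.*

Proof: Each value deleted from $T_a$ loses against the true $\theta_{-a}$. Her price exceeds all the deleted values and is nonnegative, so it is at least $k_a-1$. Her value is below $v_a+1$. ◇

**Claim 9** *The expected surplus of $f$ is at most $8$.*

Proof: Introduce an observer. Whenever $k_a$ takes a new value, he is told whether $v_a=k_a$. (The initial values are handled one agent at a time.) If $v_a=k_a$, he is also told $d_a$, and we call $a$ *exposed*. He can follow the procedure, because he knows the values of the exposed agents and all the others answer no. Stop him as soon as $n-3$ agents are exposed or the procedure ends.

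His record specifies $v_a$ and $d_a$ for the exposed agents. For each other agent it specifies only that $v_a\ge k_a$, or only that $v_a\ge k_a+1$. He has seen at most $n-3$ digits, and these are independent of $(v_1,\dots,v_n)$. So, given his record, each unexposed $v_a$ has its prior distribution conditioned on its lower bound. Since $E[v_a-k\mid v_a\ge k]\le1$, the conditional mean of $v_a-k_a$ is at most $2$. For exposed agents, $v_a-k_a=0$.

If the procedure has ended, the record determines the winner, if there is one. By Claim 8 the conditional expected surplus is then at most $4$. Otherwise exactly three agents are unexposed. The surplus is at most $2$ plus the sum of $v_a-k_a$ over these three, so its conditional mean is at most $8$. ◇

Claims 7 and 9 prove the theorem. □
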